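# Computational Limits of Boundary Adjustment for Spatial Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial prediction can be summarized by a few connected regions, each carrying one value. Shikuri (2026) computes such a summary by assigning $l$ preconstructed groups of locations to $m$ regions and then adjusting the boundaries. The first step has error at most $B+2D$, where $B$ is the optimal bridge-free error and $D$ is the within-group error. In this study, we determine how far an efficient algorithm can improve this guarantee, assuming $\mathrm P\ne\mathrm{NP}$. Fix $2\le m<l$ and allow $r$ output regions, where $m\le r\le l$. The smallest $c$ for which error $B+cD$ is attainable in polynomial time on general graphs is exactly $\sqrt{1+(l-r)/(l-m)}$, and it is attained without splitting any group. The lower bound holds on degree-three subgraphs of a three-layer lattice, already for two regions and three groups. On planar graphs, the threshold is $\sqrt2$ for two regions when $l$ is unrestricted and the optimal first step is supplied. We also determine how many groups an efficient preprocessing needs on bounded-degree graphs with $n$ vertices. If two regions explain all but an $n^{-\alpha}$ fraction of the variance, then $n^\gamma$ efficiently computable groups explain almost all of it when $\alpha+\gamma>1$. When $\alpha+\gamma<1$, explaining any fixed fraction is NP-hard.

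## 1 Introduction

Spatial regionalization divides a map into connected regions with similar values (Duque et al., 2007). Large instances are commonly handled by merging neighboring units (Guo, 2008) and by moving units across boundaries (Openshaw, 1977). Shikuri (2026) combines these ideas to summarize black-box predictions. Locations are merged into sublabel groups, the groups are partitioned optimally, and the boundaries are adjusted under a constraint that excludes bridge-like connections.

The analysis of that scheme bounds the gain available from boundary adjustment, but does not say how much of it an algorithm can obtain. In the reported experiments, adjustment lowers the normalized error by less than one percentage point. It is therefore natural to ask whether a better second step could provably improve on the first.

Existing lower bounds for connected clustering are multiplicative. Eube et al. (2025) prove $n^{1-\varepsilon}$ hardness for connected $k$-median with two disjoint clusters. Hillebrand et al. (2026) note that this extends to squared error, and prove $n^{1/2-\varepsilon}$ hardness for vector-valued data on grids with holes. Chatterjee et al. (2026) obtain a polylogarithmic ratio using extra clusters, but allow clusters to overlap. These results leave our question open, since two errors can have a large ratio while both are negligible compared with the within-group error.

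In this study, we show that the group-level partition already has the best additive guarantee attainable in polynomial time, unless $\mathrm P=\mathrm{NP}$. We determine the constant exactly, including when extra output regions are allowed. With two regions and three groups, it is NP-hard to remove $1\%$ of the group-level squared error, even when a bridge-free adjustment removes $99\%$ of it. Without prescribed groups, it is NP-hard to explain $1\%$ of the variance with $n^{0.99}$ regions, even when two regions explain $99\%$ of it. These statements use nonplanar graphs. A separate result covers planar graphs with an unrestricted number of groups.

Our reduction builds on two known ideas. Encoding truth values by two connected sets appears in van 't Hof et al. (2009) and throughout connected clustering (Eube and Röglin, 2025). Recursive substitution of a graph into its own edges was used by Duarte et al. (2021) to show that the largest bond has no constant-factor approximation. Here we need a substitution that separates *every* designated pair in the satisfiable case, has maximum degree three, and withstands polynomially many extra regions. Appendix A lists the symbols, and Appendix B contains all proofs.

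## 2 Spatial Regionalization

Let $G=(V,E)$ be a connected graph with $n$ vertices and predictions $f\in\mathbb Q^V$. The *regions* of a label assignment $\omega$ are its nonempty label classes. Let $g(\omega;f)$ replace each prediction by the mean over its region, and define
$$\operatorname{err}(\omega):=\|f-g(\omega;f)\|_2 .$$
Let $\Omega_0^r$ be the set of assignments with at most $r$ regions, all connected.

A sublabel assignment $\sigma$ partitions $V$ into nonempty connected *groups* $S_1,\dots,S_l$. Given $\omega$, a group is a *core group* if it lies in one region and a *boundary group* otherwise. Following Shikuri (2026), we use two subsets of $\Omega_0^r$.

- The set $\underline\Omega^r$ of *coarse* assignments consists of those without boundary groups.
- The set $\Omega^r$ of *bridge-free* assignments consists of those in which every region is empty or connected after any collection of boundary groups is deleted.

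For a target number $m$ of regions, define
$$D:=\operatorname{err}(\sigma),\qquad B:=\min_{\omega\in\Omega^m}\operatorname{err}(\omega),\qquad A_r:=\min_{\omega\in\underline\Omega^r}\operatorname{err}(\omega).$$
Corollary 4.8 of Shikuri (2026) gives
$$A_m\le B+2D. \tag{1}$$
Theorem 4.10 of that paper, together with the identity in the proof of its Proposition 4.12, can be rearranged as
$$A_m^2\le D^2+(B+D)^2. \tag{2}$$
Thus the constant $\sqrt2$ in place of $2$ is already implicit there. Neither bound uses boundary adjustment. For fixed $l$, an optimal coarse assignment can be found in polynomial time by enumeration.

## 3 Coarse Partition

We first extend (2) to algorithms that may return extra regions. For $m<l$ and $r\ge m$, let
$$\theta_r:=\frac{\max\{l-r,0\}}{l-m}.$$

**Theorem 3.1.** *For every instance with $m<l$ and every $r\ge m$,*
$$A_r^2\le D^2+B^2+\theta_r(2BD+D^2).$$
*In particular, $A_r\le B+\sqrt{1+\theta_r}\,D$.*

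The case $r=m$ is (2). For larger $r$, the proof uses the fact that any collection of boundary groups can be deleted. The groups that are most expensive to attach to a region can therefore be kept as separate regions.

## 4 Hard Instances

In this section, we construct groups that can be split almost perfectly if a formula is satisfiable and admit almost no useful split otherwise.

### 4.1 Recursive Construction

A *not-all-equal constraint* requires its literals to take both truth values.

**Lemma 4.1.** *There are a constant $\varepsilon_1>0$ and a polynomial-time reduction from 3SAT to systems $\Phi$ of not-all-equal constraints with the following properties. Each constraint involves six distinct variables, and each variable occurs in exactly 20 constraints. If the formula is satisfiable, so is $\Phi$. Otherwise, every truth assignment violates at least an $\varepsilon_1$ fraction of the constraints.*

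Fix such a system with $N$ variables and $Q$ constraints, so that $20N=6Q$. A *ray* is a pendant path, and its *base* is the outside vertex to which it is attached. A *piece* consists of an *interior* and two outside vertices, called *ports*. Each port has one edge to the interior, and no other edge leaves the interior.

**Definition 4.2.** Fix an integer $T\ge1$. The interior of $\Gamma_0$ is a four-cycle $a,v_+,b,v_-$ with a ray of $T$ vertices at each of $v_+$ and $v_-$. The ports are joined to $a$ and $b$. The two rays have predictions $+1$ and $-1$, respectively.

For $h\ge1$, the interior of $\Gamma_h$ is built from the following *frame*.

1. Two paths $a_1,\dots,a_{40N}$ and $b_1,\dots,b_{40N}$ are joined to the ports at $a_1$ and $b_1$.
2. For each variable $x$ and each $i\in\mathbb Z_{40}$, there is a path $s_{x,i},q_{x,i},p_{x,i}$. The vertex $s_{x,i}$ is joined to $a_j$ and $b_j$, with a different $j$ for each pair $(x,i)$.
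3. For each constraint, there is a path $u_1,\dots,u_6$. If its $\nu$-th literal involves $x$, then $u_\nu$ is joined to some $q_{x,i}$, where $i$ is even for a positive literal and odd for a negative literal. No $q_{x,i}$ is used twice.

The *slots* are the pairs $\{p_{x,i},p_{x,i+1}\}$ and the pair $\{u_1,u_6\}$ of each constraint. For each slot, add a new copy of $\Gamma_{h-1}$ whose ports are that pair. All interior vertices outside the rays have prediction $0$.

There are $M:=40N+Q=13Q$ slots and $66Q\le6M$ frame vertices. The interior of $\Gamma_h$ is connected, and its vertices have degree at most three. We call $h$ the *height* and call the $M^h$ copies of $\Gamma_0$ the *leaves*.

**Lemma 4.3.** *Suppose that $\Phi$ is satisfiable or $h=0$. Label the ports of $\Gamma_h$ with $+$ and $-$, in either order. This labeling extends to the interior so that every ray receives the sign of its prediction, and every vertex is joined to the port of its label by a path of that label.*

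A leaf is *split* by an assignment if no single region contains both of its rays entirely. Let $\rho:=1-\varepsilon_1/260$.

**Lemma 4.4.** *Suppose that the formula is unsatisfiable. In any graph containing $\Gamma_d$ as a piece, and for every $0\le h\le d$, an assignment in $\Omega_0^r$ splits at most a fraction*
$$\rho^h+rM^{h-d}$$
*of the leaves of that piece.*

The first term comes from a constant loss at each level. The second accounts for regions placed entirely inside small pieces.

### 4.2 Objective Gap

A *slab graph* is a connected induced subgraph of the lattice $\mathbb Z^2\times\{0,1,2\}$ with maximum degree at most three. Our construction can be realized in this class.

**Lemma 4.5.** *Fix $d\ge1$. Let $G^-$ be a connected graph of maximum degree three. Suppose that it consists of $O(1)$ pieces $\Gamma_d$ with disjoint interiors and $O(1)$ further vertices, including their ports, each carrying at most one ray. In polynomial time, the edges between non-ray vertices can be subdivided to give a slab graph with $O(M^{d+1})$ non-ray vertices.*

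We attach $l-m$ pieces to large groups with constant predictions. These groups fix the means of $m$ regions, and each remaining region can help with only one piece.

**Theorem 4.6.** *Fix $2\le m<l$, a rational $t\ge0$, $\varepsilon\in(0,1)$, and $\alpha,\gamma>0$ with $\alpha+\gamma<1$. There is a polynomial-time reduction from 3SAT to instances on slab graphs with $l$ groups and $D>0$ such that the following statements hold.*

- *If the formula is satisfiable, then*
$$(t-\varepsilon)D\le B\le(t+n^{-\alpha/2})D .$$
- *If it is unsatisfiable, then for every $m\le r\le n^\gamma$ and every $\omega\in\Omega_0^r$,*
$$\operatorname{err}(\omega)^2\ge(1-\varepsilon)\bigl(1+\theta_r(1+t)^2\bigr)D^2 .$$

*The size $n$ can be made larger than any given constant. For $m=2$ and $t=0$, all predictions lie in $\{-1,0,1\}$.*

## 5 Boundary Adjustment

Theorem 4.6 applies to all connected assignments. The following limits therefore hold even for algorithms that discard the coarse solution or use bridges.

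**Theorem 5.1.** *Fix $2\le m<l$, $r\ge m$, $\varepsilon\in(0,1/2)$, and a rational $t\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has any of the following guarantees on slab graphs with $l$ groups.*

*(a) It always returns $\omega\in\Omega_0^r$ with*
$$\operatorname{err}(\omega)\le n^{1/2-\varepsilon}B+\bigl(\sqrt{1+\theta_r}-\varepsilon\bigr)D .$$

*(b) Whenever $|B-tD|\le\varepsilon D$, it returns $\omega\in\Omega_0^m$ with*
$$\operatorname{err}(\omega)^2\le(1-\varepsilon)\bigl(D^2+(B+D)^2\bigr).$$

*(c) Whenever $B\le\varepsilon A_m$, it returns $\omega\in\Omega_0^m$ with $\operatorname{err}(\omega)^2\le(1-\varepsilon)A_m^2$.*

Part (a) strengthens the known multiplicative hardness by allowing an additive term as well. Part (b) shows that (2) is computationally optimal at every fixed ratio $B/D$. Part (c) shows that a nearly perfect adjustment can exist while any fixed relative improvement is hard to find. Combining (a) with Theorem 3.1 gives the exact threshold.

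**Corollary 5.2.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $2\le m<l$ and $r\ge m$. On general graphs, and also on slab graphs, a polynomial-time algorithm can guarantee error $B+cD$ with $r$ connected regions if and only if $c\ge\sqrt{1+\theta_r}$.*

Holes in the domain are unnecessary once there are three regions and the predictions may be polynomially large.

**Proposition 5.3.** *For $m\ge3$, Corollary 5.2 also holds when $G$ is a full box of $\mathbb Z^3$ with five layers.*

These constructions need crossings. On planar graphs, the constant $\sqrt2$ remains optimal if the number of groups is part of the input.

**Theorem 5.4.** *Let $m=2$ and $c<\sqrt2$. Consider instances on planar graphs, with unrestricted degree and unrestricted $l$, that are supplied with an optimal coarse assignment. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns $\omega\in\Omega_0^2$ with $\operatorname{err}(\omega)\le B+cD$.*

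## 6 Sublabel Construction

One can also try to improve (1) by choosing groups with smaller $D$. Choosing $l$ groups amounts to choosing an assignment in $\Omega_0^l$, and $D$ is its error. Let $\mathrm{TSS}$ be the squared error of the one-region assignment, and let
$$B_0:=\min_{\omega\in\Omega_0^m}\operatorname{err}(\omega).$$

**Theorem 6.1.** *Fix $\varepsilon\in(0,1)$ and $\alpha,\gamma>0$ with $\alpha+\gamma<1$. On slab graphs with nonconstant predictions in $\{-1,0,1\}$, it is NP-hard to distinguish the following cases.*

- *Some assignment with two connected regions has squared error at most $n^{-\alpha}\,\mathrm{TSS}$.*
- *Every assignment with at most $n^\gamma$ connected regions has squared error at least $(1-\varepsilon)\,\mathrm{TSS}$.*

Hence, unless $\mathrm P=\mathrm{NP}$, every polynomial-time construction of $n^\gamma$ groups leaves (1) vacuous on some instances that have an excellent two-region summary. This includes Ward-type merging. The condition $\alpha+\gamma<1$ is sharp up to the case of equality.

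**Proposition 6.2.** *For every $r\ge m$, a polynomial-time algorithm finds, on graphs of maximum degree $\Delta\ge1$, an assignment $\omega\in\Omega_0^r$ with*
$$\operatorname{err}(\omega)^2\le\frac{4\Delta(m+1)^2\,n}{r-m+1}\,B_0^2 .$$

Fix $m\ge2$, $\Delta\ge3$, and $\gamma\in(0,1)$. If $B_0^2\le n^{-\alpha}\mathrm{TSS}$ and $\alpha+\gamma>1$, this algorithm finds at most $n^\gamma$ groups with $D^2=o(\mathrm{TSS})$. The two results also show that the best polynomial-time ratio to $B_0^2$ with $n^\gamma$ regions has exponent exactly $1-\gamma$, unless $\mathrm P=\mathrm{NP}$.

## 7 Conclusion

In this study, we determined the best additive guarantee for efficient partitioning relative to the bridge-free optimum, assuming $\mathrm P\ne\mathrm{NP}$. For a fixed number of groups, exact coarse partitioning attains it, and boundary adjustment cannot improve it on general graphs. These are worst-case results, so they do not exclude useful gains on particular datasets. Our lower bounds for fixed $l$ do not cover planar graphs or the two-dimensional nearest-neighbor graphs used by Shikuri (2026). Any better guarantee there must use additional structure of the graph, the groups, or the predictor.

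## References

Chatterjee, K., Rezvan, R., and Vakilian, A. (2026). A configuration-LP framework for connected $k$-median clustering. arXiv:2608.28081.

Duarte, G. L., Eto, H., Hanaka, T., Kobayashi, Y., Kobayashi, Y., Lokshtanov, D., Pedrosa, L. L. C., Schouery, R. C. S., and Souza, U. S. (2021). Computing the largest bond and the maximum connected cut of a graph. *Algorithmica*, 83. arXiv:2007.04513.

Duque, J. C., Ramos, R., and Suriñach, J. (2007). Supervised regionalization methods: A survey. *International Regional Science Review*, 30.

Eube, J., Luo, K., Reineccius, D., Röglin, H., and Schmidt, M. (2025). Connected $k$-median with disjoint and non-disjoint clusters. arXiv:2507.02774.

Eube, J. and Röglin, H. (2025). New algorithms and hardness results for connected clustering. arXiv:2511.19085.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45.

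Garey, M. R., Johnson, D. S., and Tarjan, R. E. (1976). The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing*, 5.

Guo, D. (2008). Regionalization with dynamically constrained agglomerative clustering and partitioning (REDCAP). *International Journal of Geographical Information Science*, 22.

Haglin, D. J. and Venkatesan, S. M. (1991). Approximation and intractability results for the maximum cut problem and its variants. *IEEE Transactions on Computers*, 40.

Hillebrand, J., Höckendorff, J., Kusche, J., Luo, K., Röglin, H., Schmidt, M., Sohler, C., and Uebbing, B. (2026). Connected subspace clustering: Hardness, a scalable heuristic, and an application to sea level geodesy. arXiv:2608.14215.

Openshaw, S. (1977). A geographical solution to scale and aggregation problems in region-building, partitioning and spatial modelling. *Transactions of the Institute of British Geographers*, 2.

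Shikuri, Y. (2026). Interpretable graph partitioning for spatial prediction. arXiv:2610.16063.

van 't Hof, P., Paulusma, D., and Woeginger, G. J. (2009). Partitioning graphs into connected parts. *Theoretical Computer Science*, 410.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58.

---

# Supplementary Materials

## A Notation

| Notation | Description |
|---|---|
| $n,\ l$ | numbers of vertices and groups |
| $m,\ r$ | numbers of benchmark regions and permitted output regions |
| $\Omega_0^r,\ \Omega^r,\ \underline\Omega^r$ | connected, bridge-free, and coarse assignments |
| $B_0,\ B,\ A_r$ | optimal errors over $\Omega_0^m$, $\Omega^m$, and $\underline\Omega^r$ |
| $D$ | within-group error |
| $\mathrm{TSS}$ | total sum of squares |
| $\theta_r$ | $\max\{l-r,0\}/(l-m)$ |
| $\Gamma_h$ | piece of height $h$ |
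| $M$ | number of slots in a frame |
| $T$ | number of vertices in a ray of a leaf |
| $\rho$ | $1-\varepsilon_1/260$ |

## B Proofs

We repeatedly use that replacing a region's mean by another constant cannot decrease its error. We also use that the rays of an unsplit leaf, in a region with mean $\mu$, contribute
$$T(1-\mu)^2+T(1+\mu)^2=2T(1+\mu^2) \tag{3}$$
to the squared error.

### B.1 Proof of Theorem 3.1

If $r\ge l$, then $A_r=D$. Assume $r<l$.

Let $\mu_k$ be the mean on $S_k$. Define the *excess* of a union $R$ of groups as
$$\min_{c}\sum_{k:S_k\subseteq R}|S_k|(\mu_k-c)^2 .$$
The squared error of a coarse assignment is $D^2$ plus the total excess of its regions.

Let $\omega_*\in\Omega^m$ attain $B$, with regions $V_j$ and means $c_j$. Let $C_j$ be the union of the core groups in $V_j$. Among the labels occurring in $S_k$, choose $j(k)$ minimizing $|\mu_k-c_j|$, and put
$$e_k:=|S_k|(\mu_k-c_{j(k)})^2.$$
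Write $B^2=B_{\rm c}^2+B_{\rm b}^2$ for the contributions of core and boundary groups. Then
$$\sum_{k\text{ core}}e_k\le B_{\rm c}^2,\qquad \sum_{k\text{ boundary}}e_k\le(B_{\rm b}+D)^2. \tag{4}$$
The first inequality is the variance decomposition within each core group. The second sum is at most the squared norm of $g(\sigma;f)-g(\omega_*;f)$ on the boundary groups, so the triangle inequality bounds it.

Start with the partition whose parts are the nonempty sets $C_j$ and the individual boundary groups. Its parts are connected because $\omega_*$ is bridge-free. It has $x\le l$ parts and total excess at most $B_{\rm c}^2$. We may therefore assume $x>r$. For each label $j$, we list merges and assign them prices.

**Labels with $C_j\ne\emptyset$.** For each boundary group with $j(k)=j$, list the merge of $S_k$ into the part containing $C_j$, at price $e_k$. Deleting all other boundary groups shows that $C_j\cup(S_k\cap V_j)$ is connected. Hence any subset of these merges preserves connectivity. Using the center $c_j$, the resulting excess is at most the sum of $e_k$ over the core groups in $C_j$, plus the prices paid.

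**Labels with $C_j=\emptyset$.** The groups with $j(k)=j$ are boundary groups. Any two of them are adjacent, as one sees by deleting all other boundary groups. Merge them by the rule of Ward (1963), always choosing the pair with the smallest increase in excess,
$$w(X,Y)=\frac{|X||Y|}{|X|+|Y|}(\mu_X-\mu_Y)^2.$$
Let this increase be the price. The prices sum to the excess of the union, which is at most the sum of the corresponding $e_k$. The standard Lance–Williams identity is
$$w(X\cup Y,Z)=\frac{(|X|+|Z|)w(X,Z)+(|Y|+|Z|)w(Y,Z)-|Z|w(X,Y)}{|X|+|Y|+|Z|}.$$
When $X,Y$ is a cheapest pair, the right side is at least $w(X,Y)$. Thus the prices are nondecreasing.

Performing all listed merges leaves at most $m$ parts, so there are at least $x-m$ merges. Perform the $x-r$ cheapest, breaking ties so that they form an initial segment of each Ward sequence. By (4), their total price is at most
$$\frac{x-r}{x-m}(B_{\rm b}+D)^2\le\theta_r(B_{\rm b}+D)^2 .$$
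Consequently,
$$A_r^2\le D^2+B_{\rm c}^2+\theta_r(B_{\rm b}+D)^2\le D^2+B^2+\theta_r(2BD+D^2).$$
The last expression is at most $(B+\sqrt{1+\theta_r}\,D)^2$ because $\theta_r\le1$. ∎

### B.2 Proof of Lemma 4.1

We use Proposition 2.1.2 of Feige (1998). It concerns 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this form from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

Replace each variable $x$ by $x'\oplus x''$, using two new variables. A clause is now violated by exactly eight assignments to six variables. These form four complementary pairs. Each pair is the violating set of one not-all-equal constraint, obtained by choosing the six literals to be true under one member of the pair. Replace the clause by these four constraints.

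Each new variable occurs 20 times, and a clause is violated exactly when one of its constraints is violated. The claim follows with $\varepsilon_1=\varepsilon_0/4$. ∎

### B.3 Proof of Lemma 4.3

For $h=0$, give $a$ and $b$ the labels of their ports. Give $v_\pm$ and its ray the label $\pm$. Each of $v_+$ and $v_-$ is adjacent to both $a$ and $b$, so the required paths exist.

For $h\ge1$, write a satisfying assignment with values $x\in\{+1,-1\}$, where $+1$ means true. Give each of the two long frame paths the label of its port. Give $s_{x,i},q_{x,i},p_{x,i}$ the label $(-1)^ix$. These vertices reach the correct port through $s_{x,i}$.

For a constraint, the labels $y_1,\dots,y_6$ of its six $q$-neighbors are the values of its literals. Let $\nu$ be the largest index with $y_\nu\ne y_6$. Give $u_1,\dots,u_\nu$ the label $y_\nu$, and give the remaining vertices the label $y_6$.

Every frame vertex now reaches the correct port, and every slot has two different labels. Apply induction in each slot. ∎

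### B.4 Proof of Lemma 4.4

Connectivity of the regions gives the following fact.

> **(F)** If a vertex set $X$ contains no entire region, then every region meeting $X$ contains an outside neighbor of $X$.

Call a piece *clean* if its interior contains no entire region. Then (F) applies to every subset of its interior, and all its subpieces are clean. Call a pair of ports *dead* if both lie in one region. By (F), a clean piece with dead ports lies in that region and has no split leaf.

Consider a clean piece of positive height whose ports are not dead. By (F), its interior uses only the two port labels, which we call $\pm1$. Assign each variable $x$ the label of $p_{x,0}$.

Suppose that none of the 40 slots of $x$ is dead. Then $p_{x,i}$ has label $(-1)^ix$. Let $X$ consist of $p_{x,i}$ and the interiors of its two incident subpieces. The outside neighbors of $X$ are $p_{x,i-1}$, $p_{x,i+1}$, and $q_{x,i}$. The first two have the opposite label, so (F) shows that $q_{x,i}$ has label $(-1)^ix$.

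Now consider a violated constraint none of whose variables has a dead slot. Its six $q$-neighbors have the same label. They are the only outside neighbors of the set formed by $u_1,\dots,u_6$ and the interior of the subpiece at $\{u_1,u_6\}$. By (F), this slot is dead.

Thus each violated constraint can be charged to a dead slot, belonging either to the constraint or to one of its variables. No slot is charged more than 20 times. At least $\varepsilon_1Q/20=(1-\rho)M$ slots are therefore dead. By induction, a clean piece of height $h$ has at most $(\rho M)^h$ split leaves.

The piece $\Gamma_d$ contains $M^{d-h}$ pieces of height $h$. Their interiors are disjoint, so at most $r$ are not clean. Consequently, the number of split leaves is at most $M^{d-h}(\rho M)^h+rM^h$. ∎

### B.5 Proof of Lemma 4.5

We use standard two-layer channel routing. Delete the rays. The remaining graph has $n_1=O(M^d)$ vertices. Number them so that the remaining interior of every piece, at every height, is an interval.

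Assign each edge to the smallest piece whose interior contains both ends, if there is one. A piece receives at most $18M$ edges, and $O(1)$ edges are unassigned. Pieces of the same height occupy disjoint intervals. We can therefore give each edge a *track* in $\{1,\dots,n_2\}$, with $n_2=O(M)$, so that edges on the same track span disjoint intervals.

Place vertex $v$ at $(3v,0,0)$. Give its incident edges distinct columns among $3v-1$, $3v$, and $3v+1$. Route an edge $uv$ with columns $x,x'$ and track $y$ along straight segments through
$$(3u,0,0),\ (x,0,0),\ (x,y,0),\ (x,y,1),\ (x',y,1),\ (x',y,0),\ (x',0,0),\ (3v,0,0).$$
These paths are internally disjoint and use $O(n_1n_2)=O(M^{d+1})$ lattice points.

Double all coordinates and insert the midpoint of every used lattice edge. No two midpoints are adjacent, and each midpoint is adjacent to no doubled point other than its two ends. The subdivision is therefore an induced subgraph of $\mathbb Z^2\times\{0,1,2\}$. Finally, place the ray with base $v$ at $(6v,-1,0),(6v,-2,0),\dots$. This creates no unwanted adjacency. ∎

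### B.6 Proof of Theorem 4.6

**Parameters.** Fix a positive rational $\eta\le\varepsilon/4$ and an integer $h$ with $\rho^h\le\eta$. Choose an integer $K$ with $(1-\alpha-\gamma)K>h+2$. Put
$$e:=\lfloor\alpha K\rfloor+2,\qquad d:=K-e,\qquad T:=M^e .$$
Then
$$e-1>\alpha K,\qquad d-h>\gamma K. \tag{5}$$
By taking disjoint copies of $\Phi$, we may assume that $M$ exceeds any required constant.

**Construction.** Take a path and divide it into $m$ consecutive *spines*. Each spine consists of $l-m$ *blocks*. A block consists of $l$ base vertices, each carrying a ray of $L$ vertices, followed by one *socket* vertex without a ray. The value of $L$ is specified below. Spine $j$ and its rays form a group with constant prediction $c_j$, where
$$c_1=1+t,\qquad c_j=-(j-1)(1+t)\quad(j\ge2).$$
For $i=1,\dots,l-m$, add a piece $\Gamma_d$ whose ports are the $i$-th sockets of spines 1 and 2. Each such interior is one group, with mean zero. This defines a graph $G^-$ with $l$ groups and
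$$D^2=2(l-m)TM^d .$$
Set $L:=\lceil(t+3)^2D^2/\eta^2\rceil$.

Obtain $G$ from Lemma 4.5. For each subdivided edge, let all new vertices copy the group and prediction of one fixed endpoint. This leaves $D$ unchanged. The number of non-ray vertices is $\lambda=O(M^{d+1})$, and both $n$ and $D^2$ are $\Theta(M^K)$. The reduction thus takes polynomial time. By (5), for large $M$,
$$(1+t)\sqrt\lambda\le n^{-\alpha/2}D,\qquad \rho^h+n^\gamma M^{h-d}\le2\eta. \tag{6}$$

An assignment on $G^-$ extends to $G$ by copying labels from the same endpoints. This preserves connectivity and bridge-freeness. Conversely, a connected assignment on $G$ restricts to a connected assignment on $G^-$ with no more regions and no larger error. It suffices to prove lower bounds on $G^-$.

**Pinned regions.** Consider a connected assignment on $G^-$ with at most $r<l$ regions and error at most $(t+3)D$. Call a region *pinned* if it contains an entire ray of a spine. If that spine is $j$, the choice of $L$ forces the region's mean to lie within $\eta$ of $c_j$. Hence no region is pinned by two spines, and every pinned region has mean of absolute value at least $1+t-\eta$.

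If a ray does not lie entirely in the region of its base, then it contains an entire region. Since $r<l$, every block has a ray that lies in the region of its base. This has two consequences. First, there are at least $m$ pinned regions, and hence at most $r-m$ others. Second, any region containing all base vertices of a block is pinned.

A simple path between the interiors of two different copies of $\Gamma_d$ traverses all base vertices of some block. An unpinned region therefore meets at most one of these interiors. It follows that at least
$$(l-m)-(r-m)=l-r$$
of them meet only pinned regions.

**Satisfiable formulas.** Give each spine and its rays a separate label. Extend labels 1 and 2, regarded as $+$ and $-$, to all pieces by Lemma 4.3. Each interior attaches directly to these two spines, so the assignment is bridge-free. Using the centers $c_j$ gives
$$B^2\le t^2D^2+(1+t)^2\lambda .$$
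By (6), $B\le(t+n^{-\alpha/2})D$.

Apply the pinning argument with $r=m$ to the restriction of an assignment attaining $B$. All its regions are pinned. Each of the $D^2$ vertices in the rays of the leaves then has absolute residual at least $t-\eta$. Hence $B\ge(t-\varepsilon)D$.

**Unsatisfiable formulas.** Let $\omega\in\Omega_0^r$ with $m\le r\le n^\gamma$. By Lemma 4.4 and (6), at least a $1-2\eta$ fraction of the leaves in each piece are unsplit. Equation (3) gives $\operatorname{err}(\omega)^2\ge(1-2\eta)D^2$, which proves the claim for $r\ge l$.

For $r<l$, we may assume $\operatorname{err}(\omega)\le(t+3)D$, since otherwise the claim is immediate. At least $l-r$ interiors meet only pinned regions. Equation (3) now gives
$$\begin{aligned}
\operatorname{err}(\omega)^2
&\ge(1-2\eta)\,2TM^d\bigl[(l-m)+(l-r)(1+t-\eta)^2\bigr]\\
&\ge(1-2\eta)(1-\eta)^2\bigl(1+\theta_r(1+t)^2\bigr)D^2 .
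\end{aligned}$$
Finally, $(1-2\eta)(1-\eta)^2\ge1-4\eta\ge1-\varepsilon$. ∎

### B.7 Proof of Theorem 5.1

Apply Theorem 4.6 with accuracy $\varepsilon/2$, $\alpha=1-\varepsilon$, $\gamma=\varepsilon/2$, and large $n$. Use $t=0$ for (a) and (c). We show that, on a satisfiable formula, the algorithm returns an assignment whose error is impossible on an unsatisfiable formula. Connectivity and squared error can be checked in polynomial time, so this decides 3SAT.

For (a), the output on a satisfiable formula has error at most
$$\bigl(\sqrt{1+\theta_r}-\varepsilon+n^{-\varepsilon/2}\bigr)D .$$
On an unsatisfiable formula, every feasible output has error at least
$$\sqrt{(1-\varepsilon/2)(1+\theta_r)}\,D\ge\bigl(\sqrt{1+\theta_r}-\varepsilon/\sqrt2\bigr)D .$$

For (b), a satisfiable formula gives an instance with $|B-tD|\le\varepsilon D$. The output has squared error at most
$$(1-\varepsilon)\bigl(1+(1+t+n^{-\alpha/2})^2\bigr)D^2<(1-\varepsilon/2)\bigl(1+(1+t)^2\bigr)D^2 .$$
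The right side is the lower bound for unsatisfiable formulas, since $\theta_m=1$.

For (c), a satisfiable formula gives $B\le\varepsilon D\le\varepsilon A_m$. By Theorem 3.1 with $r=m$, the output satisfies the bound just used for (b), with $t=0$. ∎

### B.8 Proof of Corollary 5.2

For fixed $l$, enumerate the partitions of the groups and return an assignment attaining $A_r$. Theorem 3.1 gives the guarantee with $c=\sqrt{1+\theta_r}$. Theorem 5.1(a) excludes every smaller constant. ∎

### B.9 Proof of Proposition 5.3

Only the lower bound needs proof. Take the instance of Theorem 4.6 for $m-1$ regions, $l-1$ groups, and $t=0$, with the embedding of Section B.5. Enclose it in a box of polynomial size whose corners have odd coordinates and whose third coordinate ranges from $-1$ to $3$.

The unused points of the box are connected. Indeed, points with at least two odd coordinates are unused and form a connected set. Every point with exactly one odd coordinate is adjacent to that set. Every point with three even coordinates is adjacent to an unused point in layer $-1$ or $3$, which has exactly one odd coordinate.

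Make the unused points one new group with prediction $D^2+3$. This leaves $D$ unchanged. In the satisfiable case, giving this group its own label shows that $B=o(D)$.

All old predictions are at most $1$. A region containing both an old and a new vertex therefore has squared error at least $(D^2+2)^2/2>2D^2$. If there is no such region, the old vertices are divided into at most $r-1$ regions. These are connected in the old graph because it is an induced subgraph.

Decreasing $m$, $r$, and $l$ by one does not change $\theta_r$. Thus an unsatisfiable formula forces squared error at least $(1-\varepsilon)(1+\theta_r)D^2$. For sufficiently small $\varepsilon$, an algorithm with $c<\sqrt{1+\theta_r}$ distinguishes the two cases. ∎

### B.10 Proof of Theorem 5.4

**Source problem.** Hamiltonicity is NP-complete for 3-connected cubic planar graphs (Garey et al., 1976). We use it through planar duality, as in Haglin and Venkatesan (1991).

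Given such a graph, replace every vertex by a triangle and mark one edge of each triangle. The new graph has a cycle through all marked edges if and only if the original graph is Hamiltonian. Such a cycle uses exactly two of the three edges leaving each triangle, and so contracts to a Hamiltonian cycle. Conversely, any passage through a triangle can be routed through its marked edge.

Let $H$ be the planar dual, with marked edges $e_1,\dots,e_p$. Cycles of a connected plane graph correspond to the edge sets cut by partitions of its dual into two connected parts. It is therefore NP-hard to decide whether such a partition of $H$ cuts all marked edges.

Deleting $e_1$ from a spanning tree containing it gives a connected bipartition that cuts $e_1$. Suppose that a connected bipartition $\chi$ cuts $e_1,\dots,e_{i-1}$ but not $e_i$, where $i\ge2$. We use the assumed algorithm to find one that cuts $e_1,\dots,e_i$, if one exists. Repeating this step decides the source problem.

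**Construction.** Name the sides of $\chi$ so that both ends of $e_i$ have label $+$. On the ends of each earlier marked edge, attach two *heavy* copies of $\Gamma_0$ with ray length $L$. On the ends of $e_i$, attach one copy with ray length $T$, and call its interior $S$. The resulting graph is planar.

Let $\lambda$ be its number of non-ray vertices. Since $c<\sqrt2$, we can choose $T=O(\lambda)$ such that
$$2\sqrt\lambda+c\sqrt{2T}<\sqrt{4T-1}. \tag{7}$$
Put $s:=|S|=2T+4$, $L:=8s^3$, and $\eta:=1/(2s)$.

Let $S$ be one group with the predictions of Definition 4.2. Extend $\chi$ to the heavy copies by Lemma 4.3. Every vertex outside $S$ is a singleton group, with prediction $\pm1$ according to its label. Thus $D^2=2T$.

There are at least $2L$ vertices of each sign. In any two-region assignment, some region contains at least $L$ vertices of a given sign. If the squared error is at most $2s$, the two means must therefore lie within $\sqrt{2s/L}=\eta$ of $+1$ and $-1$.

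**The coarse optimum.** Let $\omega^0$ extend $\chi$ by giving all of $S$ the label $+$. Its squared error is at most $D^2+s\le2s$.

Consider a different coarse partition with squared error at most $D^2+s$, and name its regions by the signs of their means. Some singleton has the wrong sign, because otherwise connectivity forces $S$ into the $+$ region. Its squared error is therefore at least
$$D^2+s(1-\eta)^2+(2-\eta)^2>D^2+s,$$
a contradiction. Hence $\omega^0$ is optimal, and we can supply it to the algorithm.

**Recovering a cut.** Suppose that a connected bipartition of $H$ cuts $e_1,\dots,e_i$. Extend it to all copies by Lemma 4.3. Its only boundary group is $S$, and deleting $S$ leaves both regions connected. All rays receive their own sign, so $B^2\le4\lambda$. By (7), the algorithm returns an assignment with squared error below $4T-1$.

Conversely, consider any $\omega\in\Omega_0^2$ with squared error below $4T-1$. By (3), every heavy copy is split. The copy with interior $S$ is also split, since otherwise it contributes at least
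$$2T\bigl(1+(1-\eta)^2\bigr)\ge4T-1 .$$
There are at least two heavy copies, and both regions meet each of them. Thus no region lies in the interior of a single copy. By (F), the ports of every copy have different labels. No path within a region can therefore pass through a copy from port to port. The restriction of $\omega$ to $H$ is consequently a connected bipartition that cuts $e_1,\dots,e_i$.

Checking whether the returned squared error is below $4T-1$ thus completes the required step. ∎

### B.11 Proof of Theorem 6.1

Use the parameters of Section B.6 with $t=0$. Let $G^-$ consist of one piece $\Gamma_d$ and its two ports, which have prediction $0$. Apply Lemma 4.5 and give the new vertices prediction $0$. Then $\mathrm{TSS}=2TM^d$, $n=\Theta(M^K)$, and (6) holds with $D^2$ replaced by $\mathrm{TSS}$.

If the formula is satisfiable, Lemma 4.3 gives two connected regions. Using the centers $\pm1$, their squared error is at most $\lambda\le n^{-\alpha}\mathrm{TSS}$.

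Otherwise, restrict any connected assignment with at most $n^\gamma$ regions to $G^-$. By Lemma 4.4, at least a $1-2\eta$ fraction of the leaves are unsplit. By (3), the squared error is at least $(1-2\eta)\mathrm{TSS}\ge(1-\varepsilon)\mathrm{TSS}$. ∎

### B.12 Proof of Proposition 6.2

If the level sets of $f$ have at most $r$ connected components in total, return those components. Otherwise, $B_0>0$.

For a width $w>0$ and a shift $s\in\{0,\dots,m\}$, divide $\mathbb R$ into half-open bins with endpoints
$$w\Bigl(i+\frac{s}{m+1}\Bigr),\qquad i\in\mathbb Z .$$
Take as regions the connected components of the vertices in each bin. This assignment has squared error at most $nw^2/4$.

Fix an assignment attaining $B_0$. Each of its at most $m$ means is at distance less than $w/(2(m+1))$ from an endpoint for at most one shift. Hence some shift keeps all means at least this far from every endpoint. For this shift, call a vertex *bad* if its prediction and its optimal region's mean lie in different bins. The number $\beta$ of bad vertices satisfies
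$$\beta\le4(m+1)^2B_0^2/w^2 .$$

Deleting the bad vertices from the optimal regions leaves at most $m+(\Delta-1)\beta$ connected sets, each within one bin. Counting the bad vertices separately, the binned assignment has at most $m+\Delta\beta$ regions. This integer is at most $r$ whenever
$$w>w_0:=2(m+1)B_0\sqrt{\frac{\Delta}{r-m+1}} .$$
Some power of two lies in $(w_0,2w_0]$. For that width, the squared error is at most $nw_0^2$, which is the claimed bound.

Finally, $B_0$ is at least half the smallest nonzero difference between predictions and at most $\sqrt n$ times the largest. Only polynomially many powers of two need to be tried. Try each with every shift, and return the best assignment with at most $r$ regions. ∎
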